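# CENG–YAO RESOLVENTS WITHOUT THE CONDITION μ ≥ Lν: COUNTEREXAMPLES, A LOWER BOUND, AND FINITE LENGTH IN FINITE-DIMENSIONAL CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Liu, Chang and Zuo uses a resolvent built from a kernel $K$ and a map $\eta$. They assume that $\kappa:=L\nu/\mu\le1$ and that the resolvent is firmly nonexpansive. We study what survives without these two assumptions, on compact convex sets in finite dimension.

The first assumption forces the resolvent to be classical. On a set of dimension at least two, every pair $(K,\eta)$ with a nonclassical resolvent makes the algorithm fail for some data. If the set has interior points and $\eta(z,y)\not\equiv z-y$, a single strongly monotone problem causes divergence. This happens in $\mathbb R^3$ with $\kappa$ arbitrarily close to 1.

For convex minimization, the plain resolvent iteration has finite length for every pair. However, the best dimension-free exponent of its rate, in terms of the initial distance, lies between $1/\kappa$ and $\sqrt{2/(1+\kappa^2)}$. For convex functions with a minimizer, we also show that the proximal point method with a strongly positive, nonsymmetric preconditioner always converges in finite dimension and can be unbounded in infinite dimension.

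**Keywords:** mixed equilibrium problem, η-strongly convex function, viscosity approximation method, nonsymmetric preconditioner, lower bound, finite length.

**Mathematics Subject Classification:** 47H05, 47J25, 90C25.

## 1. INTRODUCTION

Unless stated otherwise, $H$ is a finite-dimensional real Hilbert space and $C\subset H$ is a compact convex set with more than one point. We write $P_Z$ for the metric projection onto a closed convex set $Z$.

Let $\Theta:C\times C\to\mathbb R$ be a bifunction and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The *mixed equilibrium problem* asks for $p\in C$ with
$$\Theta(p,z)+\varphi(z)-\varphi(p)\ge0,\quad\forall z\in C.$$
Its solution set is written $MEP$.

We call $(K,\eta)$ a *Ceng–Yao pair* with constants $\mu,\nu,L>0$ if the following hold for all $x,y\in C$:

(a) $\eta:C\times C\to H$ is affine in its first variable, $\eta(x,y)=-\eta(y,x)$, and $\|\eta(x,y)\|\le L\|x-y\|$;

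(b) $K$ is a real function, Fréchet differentiable at the points of $C$, and $\|K'(x)-K'(y)\|\le\nu\|x-y\|$;

(c) $K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\mu2\|y-x\|^2$.

Put $\kappa=L\nu/\mu$. For $r>0$ and $x\in C$, Ceng and Yao [5] define the *resolvent* $V_rx$ as the point $y\in C$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$
The *classical* resolvents are those given by $K=\frac c2\|\cdot\|^2$, $c>0$, and $\eta(z,y)=z-y$.

Liu, Chang and Zuo [13] study the scheme
$$x_{n+1}=\alpha_n\gamma f(\overline T_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\,\overline T_n\big(J_{M,\lambda}(I-\lambda B)\big)^2\mathscr Vx_n.$$
Here $\mathscr V$ is a product of resolvents (1.1), $\overline T_n$ is a time average of a nonexpansive semigroup, and $J_{M,\lambda}(I-\lambda B)$ is a forward–backward map. The map $f$ is a contraction and the operator $A$ is strongly positive. Their Theorem 3.2 asserts convergence to a common solution, assuming in particular that $\mu\ge L\nu$ and that each resolvent is firmly nonexpansive.

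**Special case.** Take one resolvent, the identity semigroup, $A=I$, $\gamma=1$, $f\equiv u\in C$ and $B=0$. Let $M$ be the normal cone of a closed convex set $C_1\subset C$. The common solutions form the set $MEP\cap C_1$, and the scheme becomes
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)P_{C_1}V_rx_n.\tag{1.2}$$
For $C_1=C$ and $\alpha_n=\beta_n=0$ we obtain the *plain iteration*
$$x_{n+1}=V_rx_n.\tag{1.3}$$
The weak continuity and coercivity assumptions of [5, 13] hold automatically in our setting.

Much is known about (1.3) for classical resolvents and $\Theta=0$. Güler [11] proved the dimension-free bound $O(\|x_0-p\|^2/n)$ for the values. Building on Baillon [1], he also showed that the iterates, although bounded, need not converge strongly in infinite dimension.

In finite dimension, finite length was proved for steepest descent curves by Manselli and Pucci [14], and for proximal sequences by Daniilidis *et al.* [6]. Later work covers self-contracted curves in arbitrary norms [16] and on Riemannian manifolds [8]. It also covers nearly self-contracted curves, with a tolerance that depends on the dimension [7]. Several other descent methods can fail to converge for convex functions in the plane [3].

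Kernels that are not gradients appear in the work of Bùi and Combettes [4] and Giselsson [10], who obtain convergence by adding a projection step. He, You and Yuan [12] showed that one nonsymmetric proximal scheme for saddle points can fail without a correction.

Our aim is to see how far the result of [13] extends when its two assumptions on the resolvent are dropped. We first show that every resolvent (1.1) is a Bregman resolvent with an added skew-symmetric term. Theorem 3.2 then gives a counterexample for each individual pair with a nonclassical resolvent, provided $\dim C\ge2$.

Convex minimization behaves differently. For the plain iteration, Theorem 3.6 proves finite length for every pair, together with lower and upper bounds on the dimension-free rate. The two exponents differ by a factor less than $\sqrt2$, and we do not determine the exact one. The two main ingredients do not involve $\eta$:

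- Theorem 3.4 gives an unbounded proximal sequence in infinite dimension, with a fixed preconditioner arbitrarily close to the identity.
- Theorem 3.5 and Corollary 3.7 extend the finite-dimensional length theorem of [6] to all Lipschitz, strongly monotone kernels, with no symmetry or smallness assumption.

## 2. PRELIMINARIES

As in [5, 13], every bifunction is assumed to satisfy:

(H₁) $\Theta(x,x)=0$;

(H₂) $\Theta(x,y)+\Theta(y,x)\le0$;

(H₃) $\Theta(\cdot,y)$ is concave and upper semicontinuous;

(H₄) $\Theta(x,\cdot)$ is convex.

**Proposition 2.1** ([5]; see [13, Proposition 2.5]). *For every Ceng–Yao pair and every $x\in C$, problem (1.1) has exactly one solution. The fixed point set of $V_r$ is $MEP$.*

Let $E$ be the linear span of $C-C$, let $\operatorname{ri}C$ be the relative interior of $C$, and put $k(x)=P_EK'(x)$.

**Lemma 2.2.** *For every Ceng–Yao pair there are skew-symmetric operators $S_x:E\to E$, continuous in $x\in C$, such that*
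$$W(x,y):=k(y)-k(x)+S_x(y-x)$$
*satisfies, for all $x,y,z\in C$,*
$$\langle K'(y)-K'(x),\eta(z,y)\rangle=\langle W(x,y),z-y\rangle,\tag{2.1}$$
$$\langle W(x,y),y-x\rangle\ge\mu\|y-x\|^2,\qquad\|W(x,y)\|\le\kappa\mu\|y-x\|.\tag{2.2}$$

*Proof.* The map $\eta$ is affine in each variable, so it extends to a biaffine map on the affine hull of $C$. Put
$$F_x(z,y)=\langle K'(x),\eta(z,y)-(z-y)\rangle.$$
By (c), the function $z\mapsto K(z)-\langle K'(x),\eta(z,x)\rangle$ is minimal on $C$ at $z=x$. If $x\in\operatorname{ri}C$, its derivative along $E$ vanishes there, which means that
$$F_x(z,x)=0,\quad\forall z\in C.\tag{2.3}$$
By continuity, (2.3) holds for every $x\in C$.

Thus $(a,b)\mapsto F_x(x+a,x+b)$ is an alternating bilinear form on $E$. Write it as $-\langle S_xb,a\rangle$. Then $S_x$ is continuous in $x$, and $F_x(z,y)=-\langle S_x(y-x),z-y\rangle$. The left side of (2.1) equals
$$\langle k(y)-k(x),z-y\rangle+F_y(z,y)-F_x(z,y),$$
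so (2.1) follows from (2.3).

Adding (c) to the same inequality with $x$ and $y$ exchanged gives
$$\langle K'(y)-K'(x),\eta(y,x)\rangle\ge\mu\|y-x\|^2.\tag{2.4}$$
By (2.1) with $z=x$, this is the first part of (2.2). For the second part, take $y\in\operatorname{ri}C$ and $z=y+tW(x,y)$ in (2.1), with $t>0$ small, and extend the resulting bound by continuity. □

**Definition 2.3.** A pair is *twisted* if $S_x\ne0$ for some $x\in C$. It is *Euclidean* if $W(x,y)\equiv c(y-x)$ for some $c>0$.

By (2.1), Euclidean pairs have classical resolvents.

**Lemma 2.4.** (a) *Always $\kappa\ge1$. If $\kappa=1$, the pair is Euclidean.*

(b) *If $C$ has interior points, the pair is twisted if and only if $\eta(z,y)\not\equiv z-y$.*

(c) *If $C$ has interior points and $K=\frac12\|\cdot\|^2$, the maps $\eta$ that form a pair with $K$ are exactly those given by*
$$\langle x,\eta(z,y)\rangle=\langle x,z-y\rangle+\omega(x,z,y),\quad x\in H,$$
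*where $\omega$ is an alternating trilinear form.*

*Proof.* (a) By (2.2), $0\le\|W(x,y)-\mu(y-x)\|^2\le(\kappa^2-1)\mu^2\|y-x\|^2$.

(b) Here $K'=k$ is strongly monotone by (2.2), so $K'(C)$ spans $H$. Hence all the $F_x$ vanish if and only if $\eta(z,y)\equiv z-y$.

(c) The function $F_x(z,y)$ is affine in each of its three variables and vanishes when two of them agree. It is therefore antisymmetric in all three. Being linear in $x$, it is linear in each variable. Conversely, every such $\omega$ gives a pair with $\mu=\nu=1$, since $\omega(x,z,y)=\omega(x,z-y,y)$ and $C$ is bounded. □

**Example 2.5.** On the unit ball of $\mathbb R^3$, let $K=\frac12\|\cdot\|^2$ and $\eta(z,y)=z-y+\varepsilon\,z\times y$, where $\varepsilon>0$. This pair is twisted, with $\mu=\nu=1$ and $L=\kappa=\sqrt{1+\varepsilon^2}$.

Call $p\in\operatorname{ri}C$ *regular* if $k$ is differentiable at $p$ along $E$. By Rademacher's theorem, almost every point of $\operatorname{ri}C$ is regular. At such a point $k'(p)$ is symmetric, because $k$ is a gradient, and $k'(p)\ge\mu I$. With $Q_p=k'(p)+S_p$ we have
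$$W(x,y)=Q_p(y-x)+o(\|x-p\|+\|y-p\|).\tag{2.5}$$

**Definition 2.6.** Let $m\ge1$. An *$m$-path* in $\mathbb R^d$ is a finite sequence $\pi=(x_i,\xi_i)_{i=0}^n$ in $\mathbb R^d\times\mathbb R^d$, with $x_i\ne x_{i-1}$, such that for all $i,j$,
$$\langle\xi_j-\xi_i,x_j-x_i\rangle\ge\|x_j-x_i\|^2,\qquad\|\xi_j-\xi_i\|\le m\|x_j-x_i\|.\tag{2.6}$$
Its *steps* are $g_i=\xi_i-\xi_{i-1}$, its *length* is $\ell(\pi)=\sum\|g_i\|$, and its *diameter* is $\Delta(\pi)=\max\|x_i-x_j\|$.

Note that $\|x_j-x_i\|\le\|\xi_j-\xi_i\|$. Translating either component, or scaling both by the same factor, preserves (2.6).

**Lemma 2.7.** *Let $\pi_1,\pi_2,\dots$ be $m$-paths in $\mathbb R^d$ of bounded length, and let $\varepsilon_l\to0$. Suppose that $\pi_l$ satisfies*
$$\langle g_i,x_j-x_i\rangle\ge-\varepsilon_l\|g_i\|\quad\text{for all }i\ge1\text{ and all }j.\tag{2.7}$$
*Then $\Delta(\pi_l)\to0$.*

*Proof.* Taking $j=i-1$ gives $\|g_i\|\le m^2\varepsilon_l$. Translate so that $x_0=\xi_0=0$. Interpolate linearly, reaching the $i$-th vertex at time $\|g_1\|+\dots+\|g_i\|$ and staying at the last vertex afterwards. Both components are then 1-Lipschitz on a common interval. By the Arzelà–Ascoli theorem, it suffices to show that $x(\cdot)$ is constant for every uniform subsequential limit $(x(\cdot),\xi(\cdot))$.

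Since the steps tend to zero, the limit satisfies (2.6). Summing (2.7) over consecutive steps and passing to the limit gives
$$\langle\xi(t)-\xi(s),x(t')-x(s)\rangle\ge-(t-s)^2\quad\text{for }s<t\text{ and all }t'.$$
Suppose both components are differentiable at $s$. Dividing by $t-s$ and letting $t\downarrow s$, we get $\langle\xi'(s),x(t')-x(s)\rangle\ge0$. Dividing by $s-t'$ and letting $t'\uparrow s$, we get $\langle\xi'(s),x'(s)\rangle\le0$. But (2.6) gives $\langle\xi'(s),x'(s)\rangle\ge\|x'(s)\|^2$. Hence $x'=0$ almost everywhere. □

## 3. MAIN RESULTS

We begin with the test problems used in the counterexamples.

**Lemma 3.1.** *Let $r>0$, let $p$ be a regular point of a Ceng–Yao pair, and let $C_0\subset C$ be a closed ball of $p+Y$ centred at $p$, where $Y\subset E$ is a subspace. Let $G:H\to H$ be linear and monotone, and put*
$$\Theta(y,z)=\langle G(y-p),z-y\rangle,\qquad\varphi=\Lambda_0\operatorname{dist}(\cdot,C_0).\tag{3.1}$$
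*If $\Lambda_0$ is large, then $V_r(C)\subset C_0$ and $V_r(p+v)=p+Dv+o(\|v\|)$ for $v\in E$. Here $Dv\in Y$ is determined by*
$$P_Y(Q_p+rG)Dv=P_YQ_pv.$$

*Proof.* The bifunction satisfies (H₁)–(H₄). Choose $\Lambda_0$ with
$$r\Lambda_0>\max_{x,y\in C}\|rG(y-p)+W(x,y)\|.$$
Let $y=V_rx$. Taking $z=P_{C_0}y$ in (1.1) shows that $y\in C_0$. Consequently,
$$\langle rG(y-p)+W(x,y),z-y\rangle\ge0,\quad\forall z\in C_0.\tag{3.2}$$
In particular,
$$\langle W(x,y),p-y\rangle\ge0.\tag{3.3}$$
Together with (2.1) and (2.4), this gives $\mu\|y-p\|^2\le\langle K'(x)-K'(p),\eta(y,p)\rangle$. Hence $\|y-p\|\le\kappa\|x-p\|$.

For $x$ near $p$ we therefore have $y\in\operatorname{ri}C_0$, and (3.2) becomes $P_Y(rG(y-p)+W(x,y))=0$. Now apply (2.5), noting that $P_Y(Q_p+rG)$ is positive definite on $Y$. □

The next theorem is stated under the following conditions:

(1) $(K,\eta)$ is a Ceng–Yao pair on $C$, and $r>0$;

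(2) $0\le\alpha_n<1$, $\beta_n\ge0$, $\alpha_n+\beta_n\le1$, $\alpha_n\to0$ and $\limsup\beta_n<1$.

Condition (2) covers the plain iteration. It also covers controls allowed in [13], such as $\alpha_n=1/(n+2)$ and $\beta_n=1/2$.

**Theorem 3.2.** *Assume* (1).

(a) *Suppose the pair is twisted. Then there is a problem (3.1), with $G$ positive definite and $C_0$ a two-dimensional disc, for which $MEP=\{p\}$ and the sequence (1.2) with $u=p$ and $C_1=C$ has no limit. This holds for every $x_0\in C_0\setminus\{p\}$ and all controls satisfying* (2).

(b) *Suppose $\dim C\ge2$ and the pair is not Euclidean. Then there are a problem (3.1) with $G=0$ and a nondegenerate segment $C_1$ for which $MEP\cap C_1=\{p\}$ and the sequence (1.2) with $u=p$ does not converge to $p$. This holds for every $x_0\in C_1\setminus\{p\}$ and all controls satisfying* (2).

(c) *Suppose the pair is not twisted. Then (1.3) converges to a point of $MEP$ whenever $MEP\ne\emptyset$.*

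*Proof.* Put $s_n=1-\alpha_n-\beta_n$, so that $\liminf s_n>0$. There are five steps.

*Step 1. Construction for* (a).

Choose a regular point $p$ with $S_p\ne0$, and a plane $Y\subset E$ on which the form $\langle S_p\cdot,\cdot\rangle$ is nonzero. Let $Q_0$ and $S_0$ be the compressions of $k'(p)$ and $S_p$ to $Y$. With the inner product $\langle Q_0\cdot,\cdot\rangle$, we may identify $Y$ with $\mathbb C$. Then $Q_0^{-1}S_0$ is multiplication by $\mathrm i\varepsilon$ for some real $\varepsilon\ne0$.

For $\delta>0$, let $rG=\delta^2Q_0-\delta S_0$ on $Y$ and $G=I$ on $Y^\perp$. This operator is positive definite, so $p$ is the only solution of the problem (3.1). On $Y$, the operator $D$ of Lemma 3.1 is multiplication by
$$\zeta=\frac{1+\mathrm i\varepsilon}{1+\delta^2+\mathrm i(1-\delta)\varepsilon},\qquad\text{where}\quad\operatorname{Re}\zeta-1=\frac{\delta(1-\delta)\varepsilon^2-\delta^2(1+\delta^2)}{(1+\delta^2)^2+(1-\delta)^2\varepsilon^2}.$$
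Fix $\delta$ so small that $\operatorname{Re}\zeta=1+2c$ with $c>0$.

*Step 2. The iterates stay in $C_0\setminus\{p\}$.*

They stay in $C_0$ by convexity. Suppose that $x=x_n\ne p$ and $x_{n+1}=p$, and put $y=V_rx$. Since $\beta_n+s_n>0$, we have $p=y+t(x-y)$ for some $t\in[0,1]$, and $y\ne x$.

If $t>0$, then (3.3) gives $\langle W(x,y),x-y\rangle\ge0$. If $t=0$, the same inequality follows from (3.2) with $z=x$. In both cases this contradicts (2.2).

*Step 3. The iterates have no limit.*

Suppose that $x_n\to x$. Since
$$s_n(V_rx_n-x_n)=x_{n+1}-x_n-\alpha_n(p-x_n),$$
we also have $V_rx_n\to x$. Passing to the limit in (1.1) gives $x\in MEP$, so $x=p$. For large $n$, Lemma 3.1 now yields, in the modulus of $\mathbb C$,
$$|x_{n+1}-p|\ge(1-\alpha_n+cs_n)|x_n-p|\ge|x_n-p|>0.$$
This contradicts $x_n\to p$ and proves (a).

*Step 4. Proof of* (b).

Suppose that $Q_p=c(p)I$ at every regular point. Then $S_x\equiv0$. In orthonormal coordinates on $E$ we have $\partial_jk_i=c\,\delta_{ij}$ as distributions. Choosing $j\ne i$, we get
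$$\partial_ic=\partial_i\partial_jk_j=\partial_j\partial_ik_j=0.$$
So $c$ is constant and the pair is Euclidean, contrary to assumption.

Hence some $Q_p$ is not scalar, and there are orthonormal $e_1,e\in E$ with $\langle Q_pe,e_1\rangle>0$. Apply Lemma 3.1 with $G=0$ and $Y=\mathbb Re_1$, so that $MEP=C_0$. For $e_2=e_1\cos\tau+e\sin\tau$ with small $\tau>0$,
$$\langle De_2,e_2\rangle=\cos^2\tau+\cos\tau\sin\tau\,\frac{\langle Q_pe,e_1\rangle}{\langle Q_pe_1,e_1\rangle}>1.$$
Thus there are $c,h>0$ such that $C_1=\{p+te_2:0\le t\le h\}\subset C$ and
$$\langle V_r(p+te_2)-p,e_2\rangle\ge(1+c)t,\quad0\le t\le h.$$
We have $C_0\cap C_1=\{p\}$. Writing $x_n=p+t_ne_2$, we obtain
$$t_{n+1}\ge\beta_nt_n+s_n\min\{h,(1+c)t_n\}.$$
So every $t_n$ is positive. If $t_n\to0$, then $t_{n+1}\ge t_n$ for large $n$, which is impossible.

*Step 5. Proof of* (c).

We use the standard Bregman argument (cf. [9]). By (2.3), the function
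$$d_K(z,x)=K(z)-K(x)-\langle k(x),z-x\rangle$$
lies between $\frac\mu2\|z-x\|^2$ and $\frac\nu2\|z-x\|^2$. For $p\in MEP$, (1.1) and (H₂) give
$$0\le\langle k(x_{n+1})-k(x_n),p-x_{n+1}\rangle=d_K(p,x_n)-d_K(p,x_{n+1})-d_K(x_{n+1},x_n).$$
Hence $x_{n+1}-x_n\to0$. By semicontinuity, every cluster point $q$ belongs to $MEP$. The sequence $d_K(q,x_n)$ is then nonincreasing and has a subsequence tending to zero, so $x_n\to q$. □

Lemma 2.4 and Example 2.5 now give the following.

**Corollary 3.3.** *If $C$ has interior points, then (1.3) converges for every solvable problem and every starting point if and only if $\eta(z,y)\equiv z-y$. For each $\kappa>1$, divergence of (1.2) and (1.3) occurs on the unit ball of $\mathbb R^3$, with $K=\frac12\|\cdot\|^2$, $L\nu/\mu=\kappa$ and one strongly monotone bifunction.*

We turn to convex minimization. The expanding rotation in Step 1 came from the skew part of $G$, which is no longer available. Instead we use a curve that keeps turning into new dimensions. Iterates with explicit Gram matrices, built from a different kernel, are used for another purpose in [2].

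**Theorem 3.4.** *Let $\varepsilon,r>0$ and $\theta=(1+\varepsilon^2/2)^{-1/2}$. There are an infinite-dimensional real Hilbert space $X$, a skew-symmetric operator $S$ with $S^2=-\varepsilon^2I$, a Lipschitz convex function $\varphi:X\to[0,\infty)$ with $\varphi(0)=0$, and a sequence $(z_n)_{n\ge0}$ such that*
$$(I+S)(z_{n-1}-z_n)\in r\,\partial\varphi(z_n),\quad n\ge1,\tag{3.4}$$
*and*
$$\|z_n\|\sim n^{(1-\theta)/2},\qquad r\varphi(z_n)\sim\frac{1-\theta}{2\theta}\,n^{-\theta}.$$

*Proof.* *Step 1. A self-similar curve.*

Put
$$\sigma=\frac{1-\theta}2,\qquad a=\frac{\theta\varepsilon}4,\qquad c=\frac\sigma\theta.$$
From $\theta^2\varepsilon^2=2(1-\theta^2)$ we obtain
$$2a^2=\sigma(1-\sigma),\qquad\varepsilon a-\sigma=c,\qquad2a^2+\sigma\varepsilon a=c(1-\sigma).\tag{3.5}$$

Let $X=L^2((0,\infty),e^{-v}dv;\mathbb C)$, with the real part of the usual inner product. Let $S$ be multiplication by $\mathrm i\varepsilon$, and let $Q=I+S$. For $t>0$, define $z(t)\in X$ by $z(t)(v)=t^{\sigma+\mathrm iav}$. Then
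$$\|z(t)\|=t^\sigma,\qquad\|z'(t)\|=\sqrt\sigma\,t^{\sigma-1}.$$
With $u=\log(t'/t)$, direct integration gives
$$\langle Qz(t),z(t')\rangle=(tt')^\sigma b(u),\qquad b(u)=\operatorname{Re}\frac{1+\mathrm i\varepsilon}{1+\mathrm iau}=\frac{1+\varepsilon au}{1+a^2u^2}.$$
Consequently,
$$-\frac\partial{\partial t}\langle Qz(t),z(t')\rangle=(t')^{-\theta}\Phi(t/t'),\qquad\Phi(e^{-u}):=e^{(1-\sigma)u}\big(b'(u)-\sigma b(u)\big).\tag{3.6}$$

*Step 2. The function $\Phi$ has a nondegenerate global maximum at 1.*

Write $s=au$ and $w=(1-\sigma)u$. By (3.5),
$$(1+s^2)\big(b'(u)-\sigma b(u)\big)=c(1-w)-\frac{2as^2(\varepsilon-s)}{1+s^2}.$$
For $s\le\varepsilon$, the right side is at most $c(1-w)$. For $s>\varepsilon$, we have $b(u)>0$ and
$$b'(u)=\frac{a(\varepsilon-2s-\varepsilon s^2)}{(1+s^2)^2}<0.$$
In both cases,
$$\Phi(e^{-u})\le c\max\{0,e^w(1-w)\}.$$
The function $e^w(1-w)$ increases for $w<0$, decreases for $w>0$, and equals $1-w^2/2+O(w^3)$ near zero. Hence, for some $c_1>0$,
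$$\Phi(1)=c,\qquad\Phi(\tau)\le c-c_1\min\{1,(\tau-1)^2\},\quad\forall\tau>0.\tag{3.7}$$
Since $\Phi$ is smooth, it follows that for some $c_2>0$,
$$\Phi(\tau)=c-c_2(\tau-1)^2+O(|\tau-1|^3)\quad\text{as }\tau\to1.\tag{3.8}$$

*Step 3. Discretization.*

Put $\delta_j=1+j^{-3/2}$ and $t_j=\delta_1+\dots+\delta_j=j+O(1)$. For $j\ge2$, let
$$h_j=Q\big(z(t_{j-1})-z(t_j)\big).$$
These vectors are bounded. By (3.6),
$$\langle h_j,z(t_n)\rangle=t_n^{-\theta}\delta_j(c-e_{jn}),$$
where $e_{jn}\ge0$ is the mean of $c-\Phi(t/t_n)$ over $t\in[t_{j-1},t_j]$. We claim that, for some $n_0\ge2$,
$$c-e_{nn}>0,\qquad\delta_j(c-e_{jn})\le\delta_n(c-e_{nn}),\quad\forall j,n\ge n_0.\tag{3.9}$$

For each fixed integer $l$, (3.8) gives
$$e_{n+l,n}=c_2n^{-2}\big(l(l-1)+\tfrac13\big)+O(n^{-3}).\tag{3.10}$$
In particular, $e_{nn}\to0$. For $j\ne n$, (3.7) gives
$$e_{jn}\ge c_1\min\{1,(|j-n|-1)^2/t_n^2\}.$$
Use this bound when $|j-n|$ exceeds a large constant, and use (3.10) otherwise. We find $c_3>0$ such that, for all large $n$,
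$$e_{jn}-e_{nn}\ge c_3\min\{1,(j-n)^2/n^2\},\quad j\notin\{n,n+1\}.\tag{3.11}$$

If $j=n+1$, then $e_{jn}-e_{nn}=O(n^{-3})$, while $\delta_n-\delta_{n+1}\sim\frac32n^{-5/2}$. So (3.9) holds for large $n$.

If $j>n+1$, then (3.9) follows from (3.11) and $\delta_j<\delta_n$.

If $j<n$, then
$$\delta_j(c-e_{jn})-\delta_n(c-e_{nn})\le c(\delta_j-\delta_n)-c_3(n-j)^2/n^2.$$
For $j\ge n/2$ we have $\delta_j-\delta_n=O((n-j)n^{-5/2})$, so the right side is negative for large $n$. For $n_0\le j<n/2$ it is at most $cn_0^{-3/2}-c_3/4$, which is negative for large $n_0$. This proves (3.9).

*Step 4. The convex function.*

Define
$$r\varphi(z)=\max\Big\{0,\ \sup_{j\ge n_0}\langle h_j,z\rangle\Big\}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes at zero. For $n\ge n_0$, (3.9) gives
$$r\varphi(z(t_n))=\langle h_n,z(t_n)\rangle\sim cn^{-\theta}.$$
In particular, $h_n\in r\partial\varphi(z(t_n))$. The sequence $z_n=z(t_{n+n_0})$ has all the stated properties. □

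The next theorem will exclude this behaviour in finite dimension. We borrow from [14, 6] the idea of following the convex hulls of the tails of a path. In place of their mean width estimate, we use a reduction of dimension.

**Theorem 3.5.** *For every $d\ge1$ and $m\ge1$ there are $\varepsilon,\Lambda>0$ with the following property. If an $m$-path $\pi$ in $\mathbb R^d$ satisfies*
$$\langle g_i,x_j-x_i\rangle\ge-\varepsilon\|g_i\|\,\|x_j-x_i\|\quad\text{for }1\le i\le j,\tag{3.12}$$
*then $\ell(\pi)\le\Lambda\Delta(\pi)$.*

*Proof.* Call a sequence of $m$-paths *bad* if it satisfies (3.12) with $\varepsilon\to0$ and has $\ell/\Delta\to\infty$. We must show that no bad sequence exists. The sequence index is suppressed below.

Say that a subspace $U$ *carries* a bad sequence if
$$\ell^\perp:=\sum_i\|P_{U^\perp}g_i\|=o(\ell).$$
The whole space carries every bad sequence. Supposing that bad sequences exist, choose one together with a carrying subspace $U$ so that $\dim U$ is as small as possible.

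*Step 1. Normalization.*

Choose numbers $N\to\infty$ with $N\le\ell/(2\Delta)$ and $N\ell^\perp/\ell\to0$. Cut each path into blocks, working backwards from its end. Each block is the shortest nontrivial subpath ending at the current vertex whose length is at least $N$ times its own diameter.

The part left over has length at most $N\Delta\le\ell/2$. So in some block the ratio $\ell^\perp/\ell$ is at most twice its value for the whole path. Keep only that block, scale it to diameter 1, and translate it into the unit ball.

Its steps have norm at most $m$. By minimality of the block, every proper nontrivial tail has length less than $N$ times its own diameter. Therefore
$$N\le\ell\le N+m,\qquad\ell^\perp\to0,\tag{3.13}$$
and every tail of length at least $N/2$ has diameter at least $1/2$.

*Step 2. A long subpath along which the hull of the tail hardly changes.*

Starting at the first vertex, mark off $\lfloor\sqrt N/4\rfloor$ consecutive pieces with lengths in $[\sqrt N,\sqrt N+m]$. For large $N$, their total length is at most $N/2$. At each marked vertex, take the convex hull of the points $x_j$ from that vertex onwards. Each of these hulls has diameter at least $1/2$.

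The nonempty compact convex subsets of the unit ball form a compact space in the Hausdorff metric. Since the number of marks tends to infinity, there are two marks whose hulls $\Omega'\supset\Omega''$ are at distance $o(1)$. Along a subsequence, both hulls converge to a convex set $\Omega$.

Let $\pi'$ be the subpath between these two marks. It has length at least $\sqrt N$ and diameter at most 1, so the paths $\pi'$ form a bad sequence. For its steps, (3.12) gives $\langle g_i,z-x_i\rangle\ge-\varepsilon\|g_i\|$ for all $z\in\Omega''$. Hence, uniformly in $i$,
$$\langle g_i,z-x_i\rangle\ge-o(1)\|g_i\|,\quad\forall z\in\Omega'\cup\Omega.\tag{3.14}$$

*Step 3. Let $Y$ be the span of $\Omega-\Omega$. Then $Y^\perp$ carries $\pi'$.*

Choose $q\in\operatorname{ri}\Omega$ and $\delta>0$ such that $\Omega$ contains the closed ball of radius $\delta$ about $q$ in $q+Y$. By (3.14),
$$\delta\|P_Yg_i\|\le\langle g_i,q-x_i\rangle+o(1)\|g_i\|.\tag{3.15}$$

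Cut $\pi'$ into at most $\ell(\pi')+1$ pieces of length at most $1+m$. All their vertices lie in $\Omega'$. By (3.14) and Lemma 2.7, applied to a piece of largest diameter, the diameters of the pieces tend to zero uniformly. On a piece from index $a$ to index $b$ we thus have
$$\sum_{a<i\le b}\langle g_i,q-x_i\rangle=\langle\xi_b-\xi_a,q-x_a\rangle+o(1)=o(1),$$
uniformly over the pieces. Summing (3.15) over $\pi'$ gives $\sum\|P_Yg_i\|=o(\ell(\pi'))$.

*Step 4. The contradiction.*

By (3.13), $U$ also carries $\pi'$. The distance from a vector to $U\cap Y^\perp$ is at most a constant times the sum of its distances to $U$ and to $Y^\perp$. So $U\cap Y^\perp$ carries $\pi'$, and the minimality of $\dim U$ gives $U\subset Y^\perp$.

Choose vertices $x_i,x_j\in\Omega''$ at distance at least $1/2$. Since $\Omega''\to\Omega$, we have $P_{Y^\perp}(x_j-x_i)\to0$. Since $Y\subset U^\perp$, (3.13) gives $P_Y(\xi_j-\xi_i)\to0$. Hence
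$$\langle\xi_j-\xi_i,x_j-x_i\rangle\to0.$$
By (2.6), however, this product is at least $1/4$. □

We can now treat minimization for all Ceng–Yao pairs.

**Theorem 3.6.** *Let $\Theta=0$ and $r>0$. Let $(x_n)_{n\ge0}$ be the plain iteration (1.3) of a Ceng–Yao pair, and let $p$ minimize $\varphi$ on $C$.*

(a) *We have $\sum_n\|x_{n+1}-x_n\|<\infty$, and $x_n$ converges to a minimizer.*

(b) *For $n\ge1$,*
$$r\big(\varphi(x_n)-\varphi(p)\big)\le8\kappa^4\mu\|x_0-p\|^2\,n^{-1/\kappa}.$$

(c) *Let $\kappa>1$ and $\sqrt{2/(1+\kappa^2)}<\theta<1$. There is $c>0$ such that for every $n\ge1$, some instance with $\dim H\le2n+3$, $K=\frac12\|\cdot\|^2$, $\mu=\nu=1$, $L=\kappa$ and $x_0\ne p$ satisfies*
$$r\big(\varphi(x_n)-\varphi(p)\big)\ge c\|x_0-p\|^2n^{-\theta},\qquad\|x_n-p\|\ge c\,n^{(1-\theta)/2}\|x_0-p\|.$$

*Proof.* Write $W_i=W(x_{i-1},x_i)$. By (1.1) and (2.1),
$$r\big(\varphi(x_i)-\varphi(z)\big)\le\langle W_i,z-x_i\rangle,\quad\forall z\in C.\tag{3.16}$$

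*Step 1. Proof of* (a).

We may assume that consecutive iterates differ, since otherwise the sequence stops at a minimizer. Taking $z=x_{i-1}$ in (3.16) shows that the values decrease and that $\sum\|x_i-x_{i-1}\|^2<\infty$. By (3.16), every cluster point then belongs to the set $Z$ of minimizers. Hence $\operatorname{dist}(x_n,Z)\to0$. Moreover,
$$\langle W_i,z-x_i\rangle\ge0\quad\text{if }z\in Z\text{ or }z\text{ is a later iterate}.\tag{3.17}$$

Fix a cluster point $q$ and put $\xi_i=\mu^{-1}\big(k(x_i)+S_q(x_i-q)\big)$. Finite stretches of $(x_i-q,\xi_i)$ are $m$-paths in $E$, with $m=(\nu+\|S_q\|)/\mu$. Their steps satisfy
$$\|g_i-\mu^{-1}W_i\|\le\mu^{-1}\|S_{x_{i-1}}-S_q\|\,\|g_i\|.\tag{3.18}$$
By (3.17), (3.18) and the continuity of $S_x$, Theorem 3.5 applies to every stretch that lies in a small fixed neighbourhood of $q$.

Suppose that $x_n\not\to q$. For each small $\delta>0$, choose a stretch that starts within $\delta/2$ of $q$ and stops on first leaving the ball of radius $\delta$ about $q$. Choose it so late that its increments are at most $\delta$ and its points are within $\delta^2$ of $Z$.

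Its diameter lies in $[\delta/2,4\delta]$, so its length is at most $4\Lambda\delta$. For all its steps $i$ and all its vertices $j$, (3.17) gives $\langle W_i,x_j-x_i\rangle\ge-\delta^2\|W_i\|$. By (3.18),
$$\langle g_i,x_j-x_i\rangle\ge-o(\delta)\|g_i\|\quad\text{as }\delta\to0.$$
After scaling by $1/\delta$, this contradicts Lemma 2.7.

Thus $x_n\to q$. Theorem 3.5 now bounds the lengths of all late stretches uniformly, which proves (a).

*Step 2. Proof of* (b).

Put $a_n=r(\varphi(x_n)-\varphi(p))$ and $\rho_n=\|x_n-p\|$. Since $a_n$ is nonincreasing, we need only consider steps with $a_{n+1}>0$. For such a step, write $v=x_{n+1}-x_n$, $w=x_{n+1}-p$ and $W=W_{n+1}$. By (3.16),
$$a_n-a_{n+1}\ge\langle W,v\rangle,\qquad a_{n+1}\le-\langle W,w\rangle.\tag{3.19}$$
So the number $\delta=-\langle W,v\rangle/\langle W,w\rangle$ satisfies $1<1+\delta\le a_n/a_{n+1}$.

The rank-one projection $\Pi z=\langle W,z\rangle v/\langle W,v\rangle$ has norm at most $\kappa$ by (2.2). Its symmetric part is at least $\frac12(1-\|\Pi\|)I\ge\frac12(1-\kappa)I$. Since $\Pi(x_n-p)=-(1+1/\delta)v$, we have $\|v\|\le\kappa\rho_n$ and
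$$w=\Big(I-\frac\delta{1+\delta}\Pi\Big)(x_n-p)=e^{-\log(1+\delta)\Pi}(x_n-p).$$
Hence $\rho_{n+1}^2\le(1+\delta)^{\kappa-1}\rho_n^2$, and so $\rho_n^2a_n^{\kappa-1}$ is nonincreasing.

Let $\Gamma=4\kappa^4\mu\rho_0^2$. At the first step, $\|v\|\le\kappa\rho_0$ and $\rho_1\le2\kappa\rho_0$. This gives $a_1\le\Gamma$ and $\kappa^2\mu\rho_1^2\le\Gamma$. For $n\ge1$, (3.19) and (2.2) now yield
$$a_n-a_{n+1}\ge\mu\|v\|^2\ge\frac{a_{n+1}^2}{\kappa^2\mu\rho_{n+1}^2}\ge\frac{a_{n+1}^{\kappa+1}}{\Gamma^\kappa}.$$
Thus $u_n=(a_n/\Gamma)^\kappa\le1$ satisfies $u_n\ge u_{n+1}(1+u_{n+1})$. It follows that $1/u_{n+1}\ge1/u_n+1/2$. Hence $u_n\le2/n$, which proves (b).

*Step 3. Proof of* (c).

Choose $\varepsilon>0$ with $\theta=(1+\varepsilon^2/2)^{-1/2}$. Then $1+\varepsilon^2<\kappa^2$. Take $S$, $\varphi$ and $(z_j)$ from Theorem 3.4.

Let $Y$ be the span of the vectors $z_j$ and $Sz_j$, $0\le j\le n$. It is invariant under $S$. With $R=\max_{j\le n}\|z_j\|$ and $h>0$, set
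$$H=Y\times\mathbb R,\qquad C=\{\hat y=(y,h):\|y\|\le R\},$$
$$\eta(\hat z,\hat y)=\big((I-S)(z-y),\ h^{-1}\langle Sz,y\rangle\big).$$
This map is antisymmetric and affine in its first variable. Since $\langle Sz,y\rangle=\langle S(z-y),y\rangle$, we have
$$\langle\hat y,\eta(\hat z,\hat y)\rangle=\langle\hat y,\hat z-\hat y\rangle,\qquad\|\eta(\hat z,\hat y)\|^2\le\Big(1+\varepsilon^2+\frac{\varepsilon^2R^2}{h^2}\Big)\|z-y\|^2.$$
For large $h$, it therefore forms a Ceng–Yao pair with $K=\frac12\|\cdot\|^2$, with constants $\mu=\nu=1$ and $L=\kappa$. Finally,
$$\langle\hat y-\hat x,\eta(\hat z,\hat y)\rangle=\langle(I+S)(y-x),z-y\rangle.$$

Use the objective $\hat y\mapsto\varphi(y)$, and take $p=\hat0$ and $x_0=\hat z_0$. By (3.4) and uniqueness of the resolvent, $x_j=\hat z_j$ for $j\le n$. The distance $\|x_0-p\|=\|z_0\|$ does not depend on $n$, and all the numbers $\|z_j\|$ and $\varphi(z_j)$ are positive. The asymptotics in Theorem 3.4 now give (c). □

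**Corollary 3.7.** *Let $r>0$, let $\Psi:\mathbb R^d\to\mathbb R^d$ be Lipschitz and strongly monotone, and let $\varphi$ be a proper, lower semicontinuous convex function on $\mathbb R^d$ that has a minimizer. Then every sequence with*
$$\Psi(x_{n-1})-\Psi(x_n)\in r\,\partial\varphi(x_n),\quad n\ge1,$$
*has finite length and converges to a minimizer. In an infinite-dimensional Hilbert space such a sequence can tend to infinity in norm, even when $\Psi$ is linear and $\|\Psi-I\|$ is arbitrarily small.*

*Proof.* The last assertion is Theorem 3.4. For the first, rescale $\Psi$ and $r$ so that the modulus of strong monotonicity is 1, and put $\xi_i=\Psi(x_i)$. We may again assume that consecutive iterates differ. Then (3.16) and (3.17) hold on $\mathbb R^d$ with $W_i=g_i$, and the increments tend to zero. Theorem 3.5 applies to every finite stretch, so it remains to prove that the sequence is bounded.

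The sublevel set $\{\varphi\le\varphi(x_1)\}$ and the set $Z$ of minimizers have the same recession cone [15, Theorem 8.7]. Consequently, the points of this sublevel set with norm at most $2R$ are within $o(R)$ of $Z$ as $R\to\infty$. Indeed, if such points $y_R$ satisfy $y_R/R\to w$ along a subsequence, then $w$ lies in that cone, and $p+Rw\in Z$ for every $p\in Z$.

Suppose the sequence is unbounded. Follow it from $x_1$ until it first leaves the ball of radius $R$ about the origin. For large $R$, this stretch has diameter in $[R/2,4R]$ and length at most $4\Lambda R$. By (3.17), it satisfies
$$\langle g_i,x_j-x_i\rangle\ge-o(R)\|g_i\|$$
for all its steps $i$ and vertices $j$. After scaling by $1/R$, this contradicts Lemma 2.7.

So the sequence is bounded and has finite length. Its limit minimizes $\varphi$ by (3.16). □
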